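# Optimal Consistency Bounds for Learning-to-Defer with Multi-Source Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

In Learning-to-Defer with advice, a system chooses one of $J$ experts together with the information that the expert will see. Montreuil et al. (2026a) prove an $\mathcal H$-consistency bound when at most one of $K$ advice sources is revealed. Allowing $m$ sources inflates their surrogate to order $JK^m$ scores. We give a convex surrogate with $J(mK+1)$ scores and a linear $\mathcal H$-consistency bound against a stronger benchmark. For arbitrary costs, this benchmark is at most the one-source Bayes risk. When advice has diminishing returns, it also credits every bundle of $t\le m$ sources with a fraction $\alpha_t=1-(1-1/t)^t$ of its gain. We prove that these fractions are optimal over all convex surrogates and decoders of comparable size. Exceeding $\alpha_t$ by a constant requires $\Omega(JK^2)$ scores, exceeding $1-1/e$ by a constant on large bundles requires exponentially many, and exact consistency requires $\Omega(JK^m)$. These lower bounds hold even with unlimited computation and full knowledge of every realized cost.

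## 1. Introduction

A system that defers to an expert often has several pieces of advice to offer. A language model can be handed a few passages from a large collection, and a fraud analyst a few groups of restricted attributes. Such pieces overlap. Two useful passages may state the same fact, so the best bundle cannot be read off from the values of its members.

Montreuil et al. (2026a) formalize the joint choice of expert and advice. Their main positive result, Theorem 8, is an $\mathcal H$-consistency bound for an augmented surrogate with one score per expert–advice pair. Its benchmark is the best policy that reveals at most one source. One can cover bundles by declaring each bundle to be a source, but this takes one score, and one expert call per training example, for every bundle. With $K=100$ sources and bundles of size at most five, that is about $7.9\times10^7$ scores per expert.

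We determine how much of the value of bundles a convex surrogate can guarantee without this enumeration. In the example above, our surrogate uses $501$ scores per expert.

**Contributions.**

– We prove lower bounds on the number of scores of any approximately consistent convex surrogate, with an arbitrary deterministic or randomized decoder (Section 4.3, Theorem 4).

– We construct a convex surrogate whose linear $\mathcal H$-consistency bound matches these lower bounds. It keeps the exact one-source guarantee for all costs and adds an optimal guarantee for each bundle size under diminishing returns (Section 4.4, Theorem 6, Corollary 7).

– We show that training needs only $Jm(K+1)$ expert calls per example. We also note that complementary sources allow exact consistency with $J(K+1)$ scores (Section 4.5).

## 2. Related Work

Consistent surrogates for Learning-to-Defer go back to Mozannar & Sontag (2020). The theorem of Montreuil et al. (2026a) uses the $\mathcal H$-consistency framework of Awasthi et al. (2022) and the comp-sum bounds of Mao et al. (2023). A revised version (Montreuil et al., 2026b) proves a square-root bound for a reference-conditional surrogate, again with one source. Linear bounds are known for polyhedral losses (Frongillo & Waggoner, 2021), for certain smooth convex losses (Cao et al., 2025; Mohri & Zhong, 2026), and for jointly trained routers and cascades (Liu et al., 2026). A linear rate in the one-source problem is therefore known. Our contribution is the stronger benchmark and the proof that it is optimal.

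Ramaswamy & Agarwal (2016) and Finocchiaro et al. (2021) bound the dimension of exactly consistent convex surrogates from below. We borrow their idea of studying distributions that share a minimizer, and extend it to approximate consistency. Struminsky et al. (2018) study guarantees for inconsistent quadratic surrogates. Counting sign patterns is a familiar route to dimension bounds (Ben-David et al., 2002; Malykhin, 2024).

Our upper bound combines classical tools from submodular maximization. These are the greedy inequality of Nemhauser et al. (1978), a concave relaxation studied by Calinescu et al. (2007), and the weighted sampling analysis of Ross et al. (2013), who learn list policies by no-regret interaction. Karimi et al. (2017) optimize a concave relaxation for stochastic coverage. Guarantees that discount a submodular gain but not a linear fee appear in Sviridenko et al. (2017).

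The constant $1-1/e$ is also a known barrier for value queries (Nemhauser & Wolsey, 1978) and for polynomial time (Feige, 1998). Neither barrier applies here, since a surrogate may read the whole cost table and a decoder may compute without limit. Our hard instances plant many copies of the Nemhauser–Wolsey optimum in one function. Functions with many peaks were used by Dobzinski & Vondrák (2013) in communication complexity. We combine peaks differently, in order to keep the sharp constants.

## 3. Preliminaries

**Learning-to-Defer with advice.** Let $X$ be the input, $A=(A^1,\dots,A^K)$ the advice, and $Y$ the label. For $S\subseteq[K]$, let $\widetilde a^{(S)}$ be the advice with all coordinates outside $S$ masked. On a realization $(x,a,y)$, expert $j\in[J]$ has task loss and cost

$$
L_j(S):=\psi\big(e_j(x,\widetilde a^{(S)}),y\big),\qquad c_{j,S}:=L_j(S)+\beta_j+\sum_{k\in S}\gamma_k .
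$$

The loss $\psi$ and the fees $\beta_j,\gamma_k$ are nonnegative. We call the experts, task loss and fees an *environment*, and suppress $(x,a,y)$ from the notation. A policy $\pi$ chooses $(j,S)$ from $x$ alone. Its risk $\mathcal E_\ell(\pi)$ is its expected cost, averaged also over any randomization.

**$\mathcal H$-consistency.** For a surrogate $\Phi$ and a class $\mathcal H$ of score functions, write

$$
\Delta_\Phi(s):=\mathcal E_\Phi(s)-\mathcal E^*_\Phi(\mathcal H)+\mathcal U_\Phi(\mathcal H)
=\mathcal E_\Phi(s)-\mathbb E\Big[\inf_{s'\in\mathcal H}\mathbb E[\Phi(s'(X))\mid X]\Big].
$$

Here $\mathcal E^*_\Phi(\mathcal H)$ is the best-in-class risk and $\mathcal U_\Phi(\mathcal H)$ is the minimizability gap. Let $\mathcal E_1^\star$ be the Bayes risk under the restriction $|S|\le1$.

A symmetric and complete class attains every score vector at every input. For such a class, Theorem 8 of Montreuil et al. (2026a) reads

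$$
\mathcal E_\ell(\pi_s)-\mathcal E^\star_1\le\widetilde\Gamma_\tau\big(\Delta_\Phi(s)\big), \tag{1}
$$

where $\Phi$ is their augmented comp-sum surrogate with parameter $\tau\ge0$. The function $\widetilde\Gamma_\tau$ is a multiple of the square root for $\tau<2$. For the non-convex member $\tau=2$, it is $\widetilde\Gamma_2(u)=J(K+1)u$.

## 4. Problem Formulation and Surrogate Design

We first enlarge the action space. We then establish what no small convex surrogate can achieve, and construct a surrogate that reaches this limit. All proofs are in Appendix A.

### 4.1. Advice Bundles

Fix a budget $m\in[K]$. The action space is $\Pi_m:=\{(j,S):j\in[J],\ |S|\le m\}$, and we assume $c_{j,S}\le C$ on $\Pi_m$. Write $S+k$ for $S\cup\{k\}$. The gain of a bundle and the marginal gain of a source are

$$
f_j(S):=L_j(\emptyset)-L_j(S),\qquad f_j(k\mid S):=f_j(S+k)-f_j(S).
$$

**Definition 1** (Diminishing returns). *An environment has diminishing returns if every realized $f_j$ is monotone and submodular, that is, $f_j(k\mid S)\ge f_j(k\mid S')\ge0$ whenever $S\subseteq S'$.*

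This holds when an expert answers correctly once any decisive source is present. It also holds when the gain is the fraction of required facts that the bundle covers. Our consistency bound will not assume this property. We use it only to evaluate the benchmark.

### 4.2. Bundles Dominate Single Sources

Pointwise minimization gives the Bayes risk

$$
\mathcal E_m^\star=\mathbb E\Big[\min_{(j,S)\in\Pi_m}\mathbb E[c_{j,S}\mid X]\Big]\le\mathcal E_1^\star .
$$

The difference can be almost the whole range of the loss.

**Example 2** (Duplicated sources). Take one expert, no fees, and $K=m^2$ sources in $m$ groups of $m$ copies. One group, chosen uniformly, is decisive. The loss is $0$ if the bundle meets that group and $1$ otherwise. Then $\mathcal E_1^\star=1-1/m$ and $\mathcal E_m^\star=0$. All sources have the same individual value, so taking the $m$ highest-ranked sources may return $m$ copies and still incur risk $1-1/m$.

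### 4.3. Small Convex Surrogates Cannot Be Exact

A *convex surrogate with $d$ scores* consists of a nonempty convex set $\mathcal S\subseteq\mathbb R^d$, a loss $\Phi(\,\cdot\,;x,a,y):\mathcal S\to\mathbb R$ that is convex and bounded below, and a decoder from $\mathcal S$ to distributions on $\Pi_m$. These may depend on the environment in any way, but not on the data distribution.

**Definition 3** (Consistency up to a fraction). *Let $t\in[m]$ and $\alpha\in(0,1]$. A surrogate is $(t,\alpha)$-consistent if, for every distribution and every sequence $(s_n)$ whose surrogate risk tends to the infimum over measurable scores,*

$$
\limsup_{n}\mathcal E_\ell(\pi_{s_n})\le\mathbb E\big[c_{j,O}+(1-\alpha)f_j(O)\big]\quad\text{for all }j\text{ and all }|O|=t .
$$

The comparator pays its actual fees and receives a fraction $\alpha$ of its gain. Only constant comparators appear, so this is a weak requirement. Bayes consistency implies it with $\alpha=1$. Set

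$$
\alpha_t:=1-(1-1/t)^t .
$$

Thus $\alpha_1=1$, $\alpha_2=3/4$, and $\alpha_t$ decreases to $1-1/e$.

**Theorem 4** (Number of scores needed by any convex surrogate). *Let $2\le t\le m\le K$ and $\varepsilon>0$. For each statement below there is an environment, with diminishing returns and task loss in $[0,1]$, in which every $(t,\alpha)$-consistent convex surrogate with $d$ scores satisfies that statement.*

*(i) If $\alpha\ge\alpha_t+\varepsilon$, then $d+2\ge\kappa JK^2$, where $\kappa>0$ depends only on $m$ and $\varepsilon$.*

*(ii) If $\alpha\ge1-1/e+\varepsilon$, then $d+2\ge\kappa J(\kappa K/t)^{\kappa t}$, where $\kappa\in(0,1)$ depends only on $\varepsilon$.*

*(iii) If $\alpha\ge1-\frac1{2t}+\varepsilon$, then $d+2\ge\frac{\varepsilon^4}{64}\binom mt^{-2}J\binom Kt$.*

For fixed $m$, part (iii) with $t=m$ shows that exact consistency needs a constant fraction of the scores used by full enumeration.

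**Where the obstruction comes from.** We build gains with many exceptionally good bundles that can be switched on independently. If each is switched on rarely, no action is exceptional on average. A minimizer with $d$ scores remains a minimizer under every change of distribution that preserves $d$ particular expectations. When $d$ is small, one such change switches on a chosen bundle almost always, while leaving the cost of the decoded policy unchanged.

### 4.4. The Bundle Surrogate

**Scores and decoding.** We use a score $s_{j,0}$ for each unaided expert and a score $s_{j,t,k}$ for each expert $j$, size $t\in[m]$, and source $k$. There are $J(mK+1)$ scores in total. Let $p(s):=s_+/\|s_+\|_1$. If $s$ has no positive coordinate, let $p(s)$ be the unit vector at its largest coordinate. Ties are broken by smallest index.

Partition the coordinates into $J(K+m)$ *blocks*, each with a rule of execution:

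- A single coordinate $(j,0)$ executes $(j,\emptyset)$.
- A single coordinate $(j,1,k)$ executes $(j,\{k\})$.
- A row $(j,t,\cdot)$ with $t\ge2$ draws $t$ sources independently, with probabilities proportional to $p_{j,t,k}$, and gives expert $j$ the set drawn.

The policy $\pi_s$ samples a block according to its mass under $p(s(x))$. The policy $\pi_s^{\max}$ takes the block of largest mass. Both respect the budget, and neither enumerates bundles.

**The loss.** For $|S|<t$, define

$$
r_{j,t,k}(S):=c_{j,\emptyset}+t\gamma_k-\alpha_t\big[f_j(S)+t\,f_j(k\mid S)\big].
$$

With $\Lambda:=2(m+1)C$, the bundle surrogate is

$$
\Phi(s):=\sum_j s_{j,0}\,c_{j,\emptyset}+\sum_{j,t}\max_{|S|<t}\sum_k s_{j,t,k}\,r_{j,t,k}(S)+\Lambda\max\Big\{\|s\|_1-1,\ 1-\sum_i s_i\Big\}. \tag{2}
$$

The last term vanishes on the probability simplex. For every cost table, $\Phi$ is convex and piecewise linear on the whole score space.

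**Lemma 5** (Majorization). *For arbitrary costs and every score vector $s$, we have $\Phi(s)\ge\Phi(p(s))$. Moreover, $\Phi(p(s))$ is at least the realized cost of $\pi_s$, averaged over its draws.*

**The benchmark.** Set $\bar c_{j,\emptyset}:=c_{j,\emptyset}$. For $|O|=t\ge1$, set

$$
\bar c_{j,O}:=c_{j,\emptyset}+\sum_{k\in O}\gamma_k-\alpha_t\min_{|S|<t}\Big[f_j(S)+\sum_{k\in O}f_j(k\mid S)\Big].
$$

Our benchmark is $\mathcal B_m:=\mathbb E\big[\min_{(j,O)\in\Pi_m}\mathbb E[\bar c_{j,O}\mid X]\big]$.

**Theorem 6** ($\mathcal H$-consistency of the bundle surrogate). *Assume that $\{s(x):s\in\mathcal H\}$ contains the probability simplex for every $x$. Then, for every environment, every distribution and every $s\in\mathcal H$,*

$$
\mathcal E_\ell(\pi_s)-\mathcal B_m\le\Delta_\Phi(s),\qquad
\mathcal E_\ell(\pi^{\max}_s)-\mathcal B_m\le J(K+m)\,\Delta_\Phi(s). \tag{3}
$$

*For arbitrary costs, $\mathcal B_m\le\mathcal B_1=\mathcal E_1^\star$. Under diminishing returns, every measurable policy $x\mapsto(j(x),O(x))\in\Pi_m$ also satisfies, with $\alpha_0:=1$,*

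$$
\mathcal B_m\le\mathbb E\Big[c_{j(X),O(X)}+\big(1-\alpha_{|O(X)|}\big)f_{j(X)}(O(X))\Big]. \tag{4}
$$

**Comparison with the one-source bound.** The hypothesis on $\mathcal H$ is weaker than symmetry and completeness, and it permits bounded scores. When $m=1$, the surrogate on the simplex is $\sum_ip_ic_i$. With softmax probabilities this is the $\tau=2$ augmented surrogate up to an additive constant. The policy $\pi_s^{\max}$ is then the usual argmax, and the second inequality in (3) recovers (1) for $\tau=2$.

For $m\ge2$, the benchmark never exceeds that of (1) and can be much smaller. In Example 2, (4) gives $\mathcal B_m<1/e$, while $\mathcal E^\star_1=1-1/m$.

**Corollary 7** (Optimal fractions). *Under diminishing returns, the bundle surrogate is $(t,\alpha_t)$-consistent for all $t\le m$ simultaneously. Among guarantees valid in all such environments, the following hold as $K\to\infty$.*

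*(a) For fixed $t\le m$, the largest constant fraction attainable by convex surrogates with $o(JK^2)$ scores is exactly $\alpha_t$.*

*(b) For $m=K$, the largest constant fraction attainable for all $t$ by convex surrogates with $Je^{o(K)}$ scores is exactly $1-1/e$.*

### 4.5. Fewer Expert Calls and Complementary Sources

**Training.** Evaluating the maxima in (2) exactly requires the full cost table. Training can avoid this by sampling each set $S$ from the current policy.

**Proposition 8** (Training without enumeration). *Suppose $\|X\|_2\le1$, and let $s_W(x)=Wx$ with $\|W\|_F\le B$. There is a projected subgradient method that uses $T$ independent examples, makes at most $Jm(K+1)$ expert calls on each, and has iterates satisfying*

$$
\frac1T\sum_{i=1}^T\mathbb E\,\mathcal E_\ell(\pi_{s_{W_i}})\le\min_{\|W\|_F\le B}\mathcal E_\Phi(s_W)+2\Lambda B\sqrt{\frac{J(mK+1)}{T}} .
$$

**Complementary sources.** An expert may instead succeed only when all of several required sources are present. The cost is then submodular, and the Lovász extension directly gives an exact bound.

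Let $m=K$. On the polytope $\mathcal S=\{s:\ 0\le s_{j,k}\le s_{j,0},\ \sum_js_{j,0}=1\}$, define

$$
\Phi^{\mathrm{c}}(s):=\sum_j\int_0^{s_{j,0}}c_{j,\{k\in[K]:\,s_{j,k}>u\}}\,du .
$$

This is a weighted average of the costs of at most $J(K+1)$ actions. Let $\pi_s^{\mathrm c}$ execute the action of largest weight.

**Proposition 9** (Exact consistency for complements). *If every realized map $S\mapsto c_{j,S}$ is submodular, then $\Phi^{\mathrm c}$ is convex. If also $\{s(x):s\in\mathcal H\}=\mathcal S$ for all $x$, then $\mathcal E_\ell(\pi_s^{\mathrm c})-\mathcal E_K^\star\le J(K+1)\,\Delta_{\Phi^{\mathrm c}}(s)$.*

## 5. Conclusion

We extended the $\mathcal H$-consistency bound for Learning-to-Defer with advice from single sources to bundles, using a number of scores linear in $K$ for a fixed budget. The bound remains exact against all one-source policies. Under diminishing returns, it secures the largest fraction of a bundle's gain that a convex surrogate of this size can guarantee.

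The surrogate is not smooth, and its decoder is randomized for $m\ge2$. The lower bounds use real-valued task losses. We leave open the best fractions for deterministic decoders and for the $0$–$1$ task loss, as well as the exact trade-off between $K^2$ and $K^m$ scores.

## References

Awasthi, P., Mao, A., Mohri, M., and Zhong, Y. Multi-class $\mathcal H$-consistency bounds. *NeurIPS*, 2022.

Ben-David, S., Eiron, N., and Simon, H. U. Limitations of learning via embeddings in Euclidean half spaces. *JMLR*, 2002.

Calinescu, G., Chekuri, C., Pál, M., and Vondrák, J. Maximizing a submodular set function subject to a matroid constraint. *IPCO*, 2007.

Cao, Y., Bao, H., Feng, L., and An, B. Establishing linear surrogate regret bounds for convex smooth losses via convolutional Fenchel–Young losses. *NeurIPS*, 2025.

Dobzinski, S. and Vondrák, J. Communication complexity of combinatorial auctions with submodular valuations. *SODA*, 2013.

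Feige, U. A threshold of $\ln n$ for approximating set cover. *JACM*, 1998.

Finocchiaro, J., Frongillo, R., and Waggoner, B. Unifying lower bounds on prediction dimension of consistent convex surrogates. arXiv:2102.08218, 2021.

Frongillo, R. and Waggoner, B. Surrogate regret bounds for polyhedral losses. *NeurIPS*, 2021.

Karimi, M., Lucic, M., Hassani, H., and Krause, A. Stochastic submodular maximization: The case of coverage functions. *NeurIPS*, 2017.

Liu, S. X., Regol, F., Valkanas, A., Rebeschini, P., and Coates, M. Bayes-consistent losses for adaptive inference in classification. arXiv:2610.39709, 2026.

Lovász, L. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.

Malykhin, Y. Widths and rigidity. *Sbornik: Mathematics*, 2024.

Mao, A., Mohri, M., and Zhong, Y. Cross-entropy loss functions: Theoretical analysis and applications. *ICML*, 2023.

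Mohri, M. and Zhong, Y. Linear-core surrogates: Smooth loss functions with linear rates for classification and structured prediction. arXiv:2604.27742, 2026.

Montreuil, Y., Montreuil, L., Carlier, A., Ng, L. X., and Ooi, W. T. Consistent learning-to-defer with expert-conditional advice. *ICML Workshop on Statistical Frameworks for Uncertainty in Agentic Systems*, 2026a. Revised version, arXiv:2603.14324, 2026b.

Mozannar, H. and Sontag, D. Consistent estimators for learning to defer to an expert. *ICML*, 2020.

Nemhauser, G. L. and Wolsey, L. A. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research*, 1978.

Nemhauser, G. L., Wolsey, L. A., and Fisher, M. L. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, 1978.

Ramaswamy, H. G. and Agarwal, S. Convex calibration dimension for multiclass loss matrices. *JMLR*, 2016.

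Rockafellar, R. T. *Convex Analysis*. Princeton University Press, 1970.

Ross, S., Zhou, J., Yue, Y., Dey, D., and Bagnell, J. A. Learning policies for contextual submodular prediction. *ICML*, 2013.

Struminsky, K., Lacoste-Julien, S., and Osokin, A. Quantifying learning guarantees for convex but inconsistent surrogates. *NeurIPS*, 2018.

Sviridenko, M., Vondrák, J., and Ward, J. Optimal approximation for submodular and supermodular optimization with bounded curvature. *Mathematics of Operations Research*, 2017.

Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## Appendix

## A. Proofs

### A.1. Proof of Theorem 4

Lemmas 10–12 reduce the theorem to constructing submodular functions with many independent peaks. We then give one construction for each part.

#### A.1.1. Distributions that share minimizers

**Lemma 10.** *Let $\mathbb P$ have full support on a finite set $\Xi$. For $\xi\in\Xi$, let $\Phi_\xi$ be real-valued, convex and bounded below on a nonempty convex set $\mathcal S\subseteq\mathbb R^d$. There is a map $g:\Xi\to\mathbb R^d$ with the following property. Every minimizing sequence of $\mathbb E_{\mathbb P}\Phi_\xi$ also minimizes $\mathbb E_{\mathbb Q}\Phi_\xi$ for each distribution $\mathbb Q$ with $\mathbb E_{\mathbb Q}g=\mathbb E_{\mathbb P}g$.*

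**Proof.** Extend each $\Phi_\xi$ by $+\infty$ outside $\mathcal S$. When the relative interiors of the domains of finitely many proper convex functions meet, the conjugate of their sum is the infimal convolution of their conjugates, and the infimum is attained (Rockafellar, 1970, Theorem 16.4).

Apply this at zero to the functions $\mathbb P(\xi)\Phi_\xi$. We obtain $g$ with

$$
\mathbb E_{\mathbb P}g=0,\qquad-\mathbb E_{\mathbb P}\Phi_\xi^*(g(\xi))=\inf_{\mathcal S}\mathbb E_{\mathbb P}\Phi_\xi .
$$

Each affine function $A_\xi(s):=\langle g(\xi),s\rangle-\Phi^*_\xi(g(\xi))$ lies below $\Phi_\xi$, and $\mathbb E_{\mathbb P}A_\xi$ is constantly equal to the infimum. By full support, any minimizing sequence satisfies $\Phi_\xi(s_n)-A_\xi(s_n)\to0$ for each $\xi$.

If $\mathbb E_{\mathbb Q}g=0$, then $\mathbb E_{\mathbb Q}A_\xi$ is a constant lower bound on $\mathbb E_{\mathbb Q}\Phi_\xi$. The same sequence approaches this lower bound. ∎

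#### A.1.2. Few expectations cannot constrain many independent bits

**Lemma 11.** *Let $\mathbb P$ be the law of $N$ independent Bernoulli$(\delta)$ bits, let $g:\{0,1\}^N\to\mathbb R^D$, and let $\varepsilon\in(0,1]$. Suppose that $\mathbb Q(\xi_i=1)\le1-\varepsilon$ for every $i$ and every distribution $\mathbb Q$ with $\mathbb E_{\mathbb Q}g=\mathbb E_{\mathbb P}g$. Then $D+1\ge\delta^2\varepsilon^2N/4$.*

**Proof.** We may assume $D+1\le N$. For each $i$, linear programming duality gives an affine function $\lambda_i$ on $\mathbb R^D$ such that

$$
\lambda_i(g(\xi))\ge\xi_i\ \text{ for all }\xi,\qquad\mathbb E_{\mathbb P}\lambda_i(g(\xi))\le1-\varepsilon .
$$

Let $Z:=\{i:\lambda_i(g(\xi))<1\}$. Since $\lambda_i(g(\xi))\ge0$, Markov's inequality gives $\mathbb E_{\mathbb P}|Z|\ge\varepsilon N$. All bits indexed by $Z$ are zero, so $\mathbb P(Z=z)\le e^{-\delta|z|}$ for each set $z$. The entropy of $Z$ is therefore at least $\delta\varepsilon N$.

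The set $Z$ records the negative coordinates of $(\lambda_i(g(\xi))-1)_i$. This vector lies in a fixed subspace of dimension at most $D+1$, so the possible sets $Z$ have VC dimension at most $D+1$. Sauer's lemma and the inequality $\log(eu)\le2\sqrt u$ give

$$
\delta\varepsilon N\le(D+1)\log\frac{eN}{D+1}\le2\sqrt{(D+1)N}.
$$

Squaring proves the claim. ∎

#### A.1.3. Reduction to peak systems

A *peak system* is a family $\mathcal P$ of $t$-subsets of $[K]$, called peaks, together with a monotone submodular function $f_{\mathcal Q}:2^{[K]}\to[0,1]$ for each $\mathcal Q\subseteq\mathcal P$, with $f_{\mathcal Q}(\emptyset)=0$. Members of $\mathcal Q$ are called active. The parameters of the system are $v\in(0,1]$, an integer $n\ge1$, and a nonnegative, nondecreasing, concave sequence $b$. They must satisfy two conditions.

(P1) Every active peak $P$ has $f_{\mathcal Q}(P)\ge v$.

(P2) For each $S$ with $|S|\le m$, there is a list of at most $n$ peaks such that $f_{\mathcal Q}(S)\le b(|S|)$ whenever none of them is active.

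**Lemma 12.** *Each peak system defines an environment with diminishing returns in which every $(t,\alpha)$-consistent convex surrogate with $\alpha v\ge b(t)+\varepsilon$ satisfies*

$$
d+2\ge\frac{\varepsilon^4}{64n^2}\,J|\mathcal P| .
$$

**Proof.** Let the input and the advice values be constant, and let the label be $\xi\in\{0,1\}^{[J]\times\mathcal P}$. Expert $j$ reports $j$ and the set $S$ of unmasked coordinates. Define the task loss of this report as

$$
L_j(S)=1-f_{\mathcal Q_j}(S),\qquad\mathcal Q_j:=\{P:\xi_{j,P}=1\}.
$$

Set $\beta_j=0$ and give every source the fee $\gamma:=b(t+1)-b(t)\ge0$. By concavity, $b(u)-\gamma u\le b(t)-\gamma t$ for all integers $u\ge0$.

Under $\mathbb P$, let the bits be independent with mean $\delta:=\varepsilon/(2n)$. By (P2) and a union bound, every action has expected cost at least $1+\gamma t-b(t)-\varepsilon/2$.

Take a minimizing sequence for $\mathbb P$. Pass to a subsequence whose decoded distributions on the finite set $\Pi_m$ converge, and let $h(\xi)$ be the realized cost of the limiting distribution. Take $g$ from Lemma 10.

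Suppose $\mathbb Q$ matches $\mathbb P$ on the expectations of both $g$ and $h$. The subsequence is then minimizing for $\mathbb Q$. For every $(j,P)$, Definition 3 and (P1) give

$$
1+\gamma t-b(t)-\varepsilon/2\le\mathbb E_{\mathbb P}h=\mathbb E_{\mathbb Q}h\le1+\gamma t-\alpha v\,\mathbb Q(\xi_{j,P}=1).
$$

Since $b(t)+\varepsilon\le\alpha v\le1$, this implies $\mathbb Q(\xi_{j,P}=1)\le1-\varepsilon/2$. Apply Lemma 11 to $(g,h)$, with $D=d+1$, $N=J|\mathcal P|$, and $\varepsilon/2$ in place of $\varepsilon$. ∎

**Packings.** For $0\le r<t$, there is a family of $t$-subsets with pairwise intersections of size at most $r$ and

$$
|\mathcal P|\ge\lfloor K/t\rfloor^{r+1}\Big/\binom t{r+1}. \tag{5}
$$

To see this, form $t$ disjoint groups of $q=\lfloor K/t\rfloor$ sources, and choose greedily among the $q^t$ sets with one element in each group. Each choice excludes at most $\binom t{r+1}q^{t-r-1}$ sets.

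Below we check submodularity through the equivalent local condition $f(S+k)+f(S+l)\ge f(S)+f(S+k+l)$, for distinct $k,l\notin S$.

#### A.1.4. Proof of part (i)

Take $\mathcal P$ from (5) with $r=1$. Put $\rho:=1-1/t$ and $\chi(i):=(1-i/t)\rho^{-i}$ for $0\le i\le t$. Then $\chi(0)=\chi(1)=1$ and $\chi(t)=0$. For $i<t$,

$$
\rho\,\frac{\chi(i+1)}{\chi(i)}=1-\frac1{t-i}\le\rho, \tag{6}
$$

so $\chi$ is nonincreasing. Define

$$
R(S):=\rho^{|S|}\prod_{P\in\mathcal Q}\chi(|S\cap P|),\qquad f_{\mathcal Q}:=1-R .
$$

This function is monotone, takes values in $[0,1]$, and vanishes at $\emptyset$.

To check submodularity at $S,k,l$, we may assume $R(S)>0$. Let $x_k$, $x_l$ and $x_{kl}$ be $R(S+k)$, $R(S+l)$ and $R(S+k+l)$, each divided by $R(S)$. We need $1-x_k-x_l+x_{kl}\ge0$.

If no active peak contains both $k$ and $l$, then $x_{kl}=x_kx_l$ and the inequality holds. Otherwise exactly one active peak $P$ contains both. Let $w:=|P\setminus S|\ge2$. Equation (6) gives

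$$
x_k,\,x_l\le\frac{w-1}{w},\qquad x_{kl}=x_kx_l\Big(1-\frac1{(w-1)^2}\Big).
$$

The first bound yields $1-x_k\ge x_k/(w-1)$, and likewise for $l$. Hence

$$
1-x_k-x_l+x_{kl}=(1-x_k)(1-x_l)-\frac{x_kx_l}{(w-1)^2}\ge0 .
$$

Condition (P1) holds with $v=1$. At most $\binom m2$ peaks meet a feasible bundle in two or more elements. Thus (P2) holds with $n=\binom m2$ and $b(u)=1-\rho^u$. Since $b(t)=\alpha_t$ and $\lfloor K/t\rfloor\ge K/(2t)$, Lemma 12 and (5) prove (i). ∎

#### A.1.5. Proof of part (ii)

To obtain exponentially many peaks, we must allow larger intersections. A pair of sources can then lie in many peaks, and the argument above fails. We repair it by gradually removing a shared source from one peak's count as the bundle starts to fill another peak containing that source.

**Parameters.** Fix an integer $M\ge2$ with $e^{-M}\le\varepsilon/2$. For $\theta\in(0,1/3)$, let $\sigma$ be a smooth nondecreasing function equal to $0$ on $(-\infty,\theta]$ and to $1$ on $[2\theta,\infty)$. Define $\phi$ on $[0,1]$ by $\phi(0)=0$ and

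$$
1+\phi'(u)=\Big(1-(1-\theta)\int_0^u\sigma(w-\theta)\,dw\Big)^{-1}.
$$

Then $\phi$ is smooth, nonnegative and nondecreasing. It vanishes on $[0,2\theta]$, and

$$
0\le\phi''\le(1-\theta)(1+\phi')^2 . \tag{7}
$$

As $\theta\to0$, we have $1+\phi'(u)\to1/(1-u)$ for $u<1$. By Fatou's lemma we can fix $\theta$ so that $1+\phi(1)\ge M$.

Set $n:=\lceil(M+2)/\theta\rceil$. Choose $\eta\in(0,\theta)$ with $\binom{n+1}2\eta\le1$. We will decrease $\eta$ once more below, depending only on $\varepsilon$. Take $\mathcal P$ from (5) with $r=\lfloor\eta t\rfloor$.

**The function.** For $z\in[0,1]^K$ and $P\in\mathcal P$, let $u_P:=\frac1t\sum_{k\in P}z_k$. For active $P$, define

$$
\omega_{kP}:=\mathbf 1\{k\in P\}\prod_{P'\in\mathcal Q\setminus\{P\}:\ k\in P'}\big(1-\sigma(u_{P'})\big),\qquad
\widetilde u_P:=\frac1t\sum_kz_k\,\omega_{kP}.
$$

Note that $0\le\widetilde u_P\le u_P\le1$. Finally, set

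$$
G(z):=\frac{\|z\|_1}{t}+\sum_{P\in\mathcal Q}\phi(\widetilde u_P),\qquad
f_{\mathcal Q}(S):=\min\big\{1-e^{-G(\mathbf 1_S)},\ 1-e^{-M}\big\}.
$$

**Few peaks matter at any point.** Fix $z$ with $\|z\|_1\le(M+1)t$. Call $P\in\mathcal P$ *engaged* if $u_P\ge\theta$. If $n+1$ peaks were engaged, Bonferroni's inequality would give

$$
\|z\|_1/t\ge(n+1)\theta-\tbinom{n+1}2\eta>M+1 .
$$

So at most $n$ peaks are engaged.

For any other active peak, $\sigma(u_P)$ and $\phi(\widetilde u_P)$ vanish near $z$. Deleting such peaks from $\mathcal Q$ does not change $G$ near $z$. When differentiating at $z$, we may therefore assume $|\mathcal Q|\le n$.

**Derivatives.** Write $\partial_k:=t\,\partial/\partial z_k$, so that $\partial_ku_P=\mathbf 1\{k\in P\}$. Constants hidden in $O(\cdot)$ depend only on $n$, $\sigma$ and $\phi$, and hence only on $\varepsilon$.

The first and second $\partial$-derivatives of each $\omega_{iP}$ are $O(1)$, and the first derivatives are nonpositive. Moreover, $\omega_{iP}$ is constant unless $i$ lies both in $P$ and in another active peak. There are at most $n\eta t$ such indices $i$. Therefore

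$$
\partial_k\widetilde u_P=\omega_{kP}+\frac1t\sum_iz_i\,\partial_k\omega_{iP}=\omega_{kP}+O(\eta),
$$

$$
\partial_l\partial_k\widetilde u_P=\partial_l\omega_{kP}+\partial_k\omega_{lP}+\frac1t\sum_iz_i\,\partial_l\partial_k\omega_{iP}\le O(\eta).
$$

Let $\mu_k:=1+\sum_{P\in\mathcal Q}\phi'(\widetilde u_P)\,\omega_{kP}$, so that $1\le\mu_k\le O(1)$. The chain rule and $\phi'\ge0$ give

$$
\partial_kG=\mu_k+O(\eta),\qquad
\partial_l\partial_kG\le\sum_{P\in\mathcal Q}\phi''(\widetilde u_P)\,\omega_{kP}\,\omega_{lP}+O(\eta).
$$

At most one term of the last sum is nonzero. Indeed, a nonzero term for $P'$ requires $k\in P'$ and $u_{P'}\ge\widetilde u_{P'}>2\theta$. This forces $\omega_{kP}=0$ for all $P\ne P'$.

Since $(1+\phi'(\widetilde u_P))\,\omega_{kP}\le\mu_k$, inequality (7) bounds the remaining term by $(1-\theta)\mu_k\mu_l$. Thus

$$
\partial_l\partial_kG-\partial_kG\,\partial_lG\le-\theta+O(\eta).
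$$

Decrease $\eta$ until the right side is nonpositive and $\partial_kG\ge0$. On the region $\|z\|_1\le(M+1)t$, the function $1-e^{-G}$ then has nonnegative first derivatives and nonpositive mixed second derivatives.

**Submodularity.** If $|S|<Mt$, then $|S|+2\le(M+1)t$. The edges and squares of the cube obtained by adding one or two sources to $S$ therefore lie in that region. Integrating over them proves monotonicity and the local submodular inequality for $1-e^{-G}$. Taking the minimum with a constant preserves these two properties together.

If $|S|\ge Mt$, then $f_{\mathcal Q}$ equals $1-e^{-M}$ on $S$ and all its supersets, because $G(z)\ge\|z\|_1/t$. Hence $f_{\mathcal Q}$ is monotone and submodular on all of $2^{[K]}$. It vanishes at $\emptyset$.

**The peak conditions.** Let $z=\mathbf 1_P$ for an active peak $P$. Every other peak has $u_{P'}\le\eta<\theta$, so $\widetilde u_P=1$ and $G(z)\ge M$. This gives (P1) with $v=1-e^{-M}$.

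For (P2), take $b(u)=1-e^{-u/t}$. If $|S|\le Mt$, list the at most $n$ peaks engaged at $\mathbf 1_S$. When none is active, $G(\mathbf 1_S)=|S|/t$. If $|S|>Mt$, then $f_{\mathcal Q}(S)=1-e^{-M}\le b(|S|)$.

**Counting.** We have $\alpha v\ge b(t)+\varepsilon/2$, so Lemma 12 gives $d+2\ge\varepsilon^4J|\mathcal P|/(1024n^2)$. Since $r+1\ge\eta t$, we have $\binom t{r+1}\le(e/\eta)^{r+1}$. Together with (5) and $|\mathcal P|\ge1$, this yields

$$
|\mathcal P|\ge\max\Big\{1,\frac{\eta K}{2et}\Big\}^{\eta t}.
$$

Part (ii) follows with $\kappa=\min\{\eta/(2e),\ \varepsilon^4/(1024n^2)\}$. ∎

#### A.1.6. Proof of part (iii)

Let $\mathcal P$ contain all $t$-subsets. Set $R_0(u):=t-u$ for $u\le t-1$ and $R_0(u):=2^{t-1-u}$ for $u\ge t-1$. Let $R(S):=0$ if $S$ contains an active peak, and $R(S):=R_0(|S|)$ otherwise. Put $f_{\mathcal Q}:=1-R/t$. This function is monotone, lies in $[0,1]$, and vanishes at $\emptyset$.

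We must show $R(S)-R(S+k)\ge R(S+l)-R(S+k+l)$. Let $u=|S|$. If $S$ contains an active peak, both sides vanish. If $u\le t-3$, both sides equal $1$. In the remaining case, the left side is at least $R_0(u)-R_0(u+1)=2^{t-2-u}$, and the right side is at most $R_0(u+1)=2^{t-2-u}$.

Conditions (P1) and (P2) hold with $v=1$, $n=\binom mt$, and the concave sequence $b=1-R_0/t$. Since $b(t)=1-1/(2t)$, Lemma 12 proves (iii). ∎

### A.2. Proof of Lemma 5

The quantities $c_{j,\emptyset}$, $\gamma_k$, $|f_j(S)|$ and $|f_j(k\mid S)|$ are at most $C$ for $|S|<m$. Hence $|r_{j,t,k}(S)|\le\Lambda$, and the first two terms of (2) together are $\Lambda$-Lipschitz in $\ell_1$. Also,

$$
\|s-p(s)\|_1=\|s_-\|_1+\big|\|s_+\|_1-1\big|=\max\Big\{\|s\|_1-1,\ 1-\sum_is_i\Big\}.
$$

It follows that $\Phi(s)\ge\Phi(p(s))$.

Fix $(j,t)$, with $t\ge1$, whose coordinates have positive mass under $p(s)$. Let $\nu$ be their normalized distribution on $[K]$. Let $S_i$ be the set obtained from $i$ independent draws from $\nu$, and put $F_i:=\mathbb Ef_j(S_i)$. Here expectations are over the draws only.

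We have $F_0=0$ and $F_{i+1}=F_i+\mathbb E\sum_k\nu_kf_j(k\mid S_i)$. With $\rho=1-1/t$, this becomes

$$
F_{i+1}=\rho F_i+\frac1t\,\mathbb E\sum_k\nu_k\big[f_j(S_i)+t\,f_j(k\mid S_i)\big].
$$

Draw $I\in\{0,\dots,t-1\}$ independently, with probabilities $\rho^{t-1-i}/(t\alpha_t)$ and the convention $0^0=1$. These probabilities sum to one. Unrolling the recursion gives

$$
\mathbb E\sum_k\nu_k\,r_{j,t,k}(S_I)=c_{j,\emptyset}+t\sum_k\nu_k\gamma_k-F_t\ \ge\ \mathbb E\,c_{j,S_t}. \tag{8}
$$

The inequality holds because a source drawn repeatedly is paid for only once.

Since $|S_I|<t$, the left side of (8) is at most $\max_{|S|<t}\sum_k\nu_kr_{j,t,k}(S)$. Multiply by the mass of $(j,t)$, sum over $(j,t)$, and add the unaided terms. This proves the second claim. ∎

### A.3. Proof of Theorem 6

For $|O|=t\ge1$, let $p^{j,O}$ put mass $1/t$ on each coordinate $(j,t,k)$ with $k\in O$. Let $p^{j,\emptyset}$ be the unit vector at $(j,0)$. Substitution in (2) gives $\Phi(p^{j,O})=\bar c_{j,O}$.

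Write $V_x(s):=\mathbb E[\Phi(s)\mid X=x]$, and let $V_x^*$ be its minimum over the simplex. By Lemma 5 and the hypothesis on $\mathcal H$,

$$
\Delta_\Phi(s)=\mathbb E\big[V_X(s(X))-V^*_X\big].
$$

Evaluating at the points $p^{j,O}$ shows that $\mathbb EV_X^*\le\mathcal B_m$. Lemma 5 also gives $\mathcal E_\ell(\pi_s)\le\mathbb EV_X(s(X))$. These facts prove the first inequality in (3).

For the second, write $p(s(x))=\sum_b\lambda_bp^b$ over the blocks of positive mass, where $p^b$ is a probability vector supported on block $b$. The first two terms of (2) are additive across blocks and positively homogeneous. Hence

$$
V_x(s(x))-V_x^*\ge\sum_b\lambda_b\big(V_x(p^b)-V^*_x\big).
$$

Every summand is nonnegative, and the heaviest block has $\lambda_b\ge1/(J(K+m))$. By Lemma 5, executing that block has conditional cost at most $V_x(p^b)$. Taking expectations and using $\mathbb EV_X^*\le\mathcal B_m$ proves the second inequality.

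If $O=\{k\}$, the minimum defining $\bar c_{j,O}$ is over $S=\emptyset$ alone. Thus $\bar c_{j,O}=c_{j,O}$ whenever $|O|\le1$, which gives $\mathcal B_m\le\mathcal B_1=\mathcal E_1^\star$.

Under diminishing returns, every $S$ satisfies

$$
f_j(S)+\sum_{k\in O}f_j(k\mid S)\ge f_j(S\cup O)\ge f_j(O).
$$

Therefore $\bar c_{j,O}\le c_{j,O}+(1-\alpha_{|O|})f_j(O)$, and (4) follows. ∎

### A.4. Proof of Corollary 7

Along a minimizing sequence, Lemma 5 gives

$$
\limsup_n\mathcal E_\ell(\pi_{s_n})\le\inf_s\mathcal E_\Phi(s)\le\mathbb E\,\bar c_{j,O}.
$$

The last inequality of Appendix A.3 then proves $(t,\alpha_t)$-consistency.

For fixed $m$, the surrogate has $O(JK)$ scores. Part (a) follows from Theorem 4(i) when $t\ge2$, and from $\alpha_1=1$ when $t=1$.

For $m=K$, the surrogate has $J(K^2+1)$ scores, and every $\alpha_t$ exceeds $1-1/e$. Conversely, apply Theorem 4(ii) with $t=\lfloor\kappa K/e\rfloor$. For large $K$, the fraction $1-1/e+\varepsilon$ requires $d+2\ge\kappa Je^{\kappa t}=Je^{\Omega(K)}$. This proves (b). ∎

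### A.5. Proof of Proposition 8

At step $i$, compute $p(W_ix_i)$. For each $(j,t)$, draw a set $S_I$ as in Appendix A.2, using $\emptyset$ if $(j,t)$ has no mass. Let $\widetilde\Phi_i$ be (2) with each maximum replaced by the linear form at the drawn set. Each $(j,t)$ needs at most $K+1$ expert calls, and the calls for $t=1$ supply $L_j(\emptyset)$.

The function $\widetilde\Phi_i$ is convex, is $2\Lambda$-Lipschitz in $\ell_1$, and lies below $\Phi$ on the same example. The Lipschitz argument of Appendix A.2 and (8) show that

$$
\mathbb E\big[\widetilde\Phi_i(W_ix_i)\mid W_i\big]\ge\mathcal E_\ell(\pi_{s_{W_i}}).
$$

As a function of $W$, $\widetilde\Phi_i(Wx_i)$ is $\Lambda'$-Lipschitz in Frobenius norm, where $\Lambda'=2\Lambda\sqrt{J(mK+1)}$. Projected online subgradient descent on the ball of radius $B$, started at zero with step $B/(\Lambda'\sqrt T)$, has regret at most $B\Lambda'\sqrt T$ on any sequence of convex $\Lambda'$-Lipschitz losses (Zinkevich, 2003). Hence every $W$ in the ball satisfies

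$$
\sum_i\widetilde\Phi_i(W_ix_i)\le\sum_i\Phi(Wx_i;x_i,a_i,y_i)+B\Lambda'\sqrt T .
$$

Take expectations and divide by $T$. ∎

### A.6. Proof of Proposition 9

The $j$-th term of $\Phi^{\mathrm c}$ is $s_{j,0}c_{j,\emptyset}$ plus the Lovász extension of $S\mapsto c_{j,S}-c_{j,\emptyset}$, evaluated at $(s_{j,k})_{k\in[K]}$. The Lovász extension of a submodular function is convex (Lovász, 1983), which proves the first claim.

The weights in $\Phi^{\mathrm c}(s)$ depend only on $s$ and sum to one. Every action receives weight one at some point of $\mathcal S$ with coordinates in $\{0,1\}$. The conditional surrogate infimum is therefore the conditional Bayes cost.

The conditional surrogate excess is thus a weighted average of at most $J(K+1)$ nonnegative action regrets. The largest weight is at least $1/(J(K+1))$. Integrating over $X$ proves the bound. ∎
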